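# How Far Cluster Structure Determines the Complexity of Bounded Radial Kernel Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lever (2010) bounded the Rademacher complexity of a uniformly bounded kernel class by clustering the sample. We determine how much the size-sensitive form of this bound can lose, for every radial kernel that is a mixture of Gaussians, up to constants depending only on the kernel. If the kernel is *rough*, a property of its metric, the worst-case loss on $m$ points of $\mathbb R^d$ is an explicit function of $\min(d,\log m)$, namely the fourth root for the Laplace kernel. Otherwise the loss has the largest possible order, $\sqrt m$, even on the line. In $\mathbb R^5$, semi-supervised deformation by a suitable graph forces a loss of order $\sqrt m$ for all of these kernels.

## 1 INTRODUCTION

We ask when the complexity of a kernel class can be read off from the cluster structure of the data. A norm on hypotheses induces a metric on inputs. It is shown in (Lever, 2010), following (Kakade et al., 2008) and the online analysis of (Herbster, 2008), that bounded hypotheses of small norm have small Rademacher complexity on any sample that clusters well in this metric. A converse would say that a sample with no good clustering must support a rich class.

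We settle this question for radial kernels that are mixtures of Gaussians. We use the bound in the form that its proof delivers, which accounts for the sizes of the clusters. Call a kernel *rough* if doubling a Euclidean distance multiplies the induced distance by at most a fixed constant below 2. For rough kernels we prove a lower bound on every sample. It matches the cluster bound up to a factor depending only on the kernel and the intrinsic dimension of the sample, and we show that the dependence on dimension is optimal. For all other kernels in the family the cluster bound can be of constant order when the complexity is $\mathcal O(1/\sqrt m)$.

The main difficulty is that the hypotheses must be bounded on the whole input space. Random kernel expansions fit noise well, but they have large peaks, and a truncated function need not have small norm. We remove the peaks using the Gaussian correlation inequality.

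We also show that, for rough kernels in unrestricted dimension, no estimate based on approximate pairwise distances has a better worst-case factor. Finally we turn to the semi-supervised kernels for which the bound was intended, and show that deformation by a nearest-neighbour graph can destroy the converse. The binary graph-cut classes of (Lever, 2010) are not treated here, and we have not optimized numerical constants.

## 2 PRELIMINARIES

Let $\mathcal X=\mathbb R^d$. A kernel $K$ has reproducing kernel Hilbert space $\mathcal H_K$ and feature map $\Phi(x):=K(x,\cdot)$. Its *implied metric* is
$$d_K(x,x'):=\|\Phi(x)-\Phi(x')\|_K=\sup_{h\ne0}\frac{|h(x)-h(x')|}{\|h\|_K}.$$
We study the classes
$$\mathcal H_{A,B}:=\Big\{h\in\mathcal H_K:\ \|h\|_K\le A,\ \sup_{x\in\mathcal X}|h(x)|\le B\Big\}.$$
A sample $\mathcal S=(x_1,\dots,x_m)$ may contain repetitions, and points are counted with multiplicity. Balls are closed. Balls and distances are Euclidean unless we say otherwise. We write $\sigma$ for a vector of independent uniform signs and $g$ for a standard Gaussian vector.

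**Definition** The *empirical Rademacher complexity* of $\mathcal H$ is $\widehat{\mathcal R}_{\mathcal S}(\mathcal H):=\frac1m\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ih(x_i)$.

**Definition** For a partition $\mathcal C=\{\mathcal C_j\}$ of the sample, let $c_j$ be the centroid of the features in $\mathcal C_j$, and let
$$W(\mathcal C):=\sum_j\sum_{i\in\mathcal C_j}\|\Phi(x_i)-c_j\|_K^2=\sum_j\frac1{2|\mathcal C_j|}\sum_{i,i'\in\mathcal C_j}d_K^2(x_i,x_{i'})$$
be its k-means cost. The *cluster bound* is
$$U_{\mathcal S}(A,B):=\frac1m\min_{\mathcal C}\Big(B\sum_j\sqrt{|\mathcal C_j|}+A\sqrt{W(\mathcal C)}\Big).$$

**Theorem 2.1.** *(Lever, 2010, proof of Theorem 3.2)* $\widehat{\mathcal R}_{\mathcal S}(\mathcal H_{A,B})\le U_{\mathcal S}(A,B)$.

This follows by writing $h(x_i)=\langle h,c_j\rangle+\langle h,\Phi(x_i)-c_j\rangle$, and using $|\langle h,c_j\rangle|\le B$ for the first term and Cauchy–Schwarz for the second.

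The published statement goes on to replace $\sum_j\sqrt{|\mathcal C_j|}$ by the larger quantity $\sqrt{m|\mathcal C|}$, so our examples of looseness apply to it too. A converse has to omit this step. To see why, take $m-\sqrt m$ copies of one point and $\sqrt m$ other points with distinct features. Then $U_{\mathcal S}\le2Bm^{-1/2}$, while for large $A$ the published bound is at least $Bm^{-1/4}$.

We use four known facts.

* **(F1)** (Aronszajn, 1950) If $k$ and $K-ck$ are kernels and $c>0$, then $\mathcal H_k\subseteq\mathcal H_K$ and $\|f\|_K^2\le\|f\|_k^2/c$.
* **(F2)** (Latała and Oleszkiewicz, 1994) Every seminorm $M$ satisfies $\mathbb EM(\sigma)^2\le2(\mathbb EM(\sigma))^2$.
* **(F3)** (see Boucheron et al., 2013) If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(g)\le L^2$ and $\mathbb P(f(g)\le\mathbb Ef(g)-t)\le e^{-t^2/2L^2}$ for $t\ge0$.
* **(F4)** (Royen, 2014) Finitely many closed, convex, origin-symmetric sets $E_l$ satisfy $\mathbb P(g\in\bigcap_lE_l)\ge\prod_l\mathbb P(g\in E_l)$.

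If $K(x,x)=1$ for all $x$ and $B\le A$, then $\mathcal H_{A,B}$ contains the $\mathcal H_K$-ball of radius $B$. By (F2) and the partition into singletons,
$$\frac B{\sqrt{2m}}\le\widehat{\mathcal R}_{\mathcal S}(\mathcal H_{A,B})\le U_{\mathcal S}(A,B)\le B.\tag{1}$$

## 3 RECOVERING COMPLEXITY FROM DOMAIN STRUCTURE

**Definition** A sample has *dimension at most* $D$, where $D\ge1$, if for all $R>0$ and $\lambda\ge1$, every set of sample points that lies in a ball of radius $\lambda R$ and has pairwise distances greater than $R$ has size at most $(3\lambda)^D$.

This is a version of the doubling dimension. By comparing volumes, and because $m\le3^{\lfloor\log_2m\rfloor}$, every sample of $m\ge2$ points in $\mathbb R^d$ has dimension at most $\min(d,\lfloor\log_2m\rfloor)$.

### 3.1 ROUGHNESS OF THE IMPLIED METRIC

By a *radial kernel* we mean
$$K(x,x')=\int e^{-t\|x-x'\|^2}\,d\mu(t),$$
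where $\mu$ is a probability measure on $(0,\infty)$. These are exactly the normalized continuous functions of distance that vanish at infinity and are positive definite in every dimension (Schoenberg, 1938). The implied metric is $d_K(x,x')=\delta(\|x-x'\|)$, where
$$\delta(r)^2=2\int(1-e^{-tr^2})\,d\mu(t).$$
The function $\delta$ increases continuously and strictly from $0$ to $\sqrt2$. By concavity of $1-e^{-u}$,
$$\delta(\lambda r)\le\lambda\delta(r)\qquad(\lambda\ge1).\tag{2}$$

**Definition** For $D\ge1$ let
$$q:=\sup_{r>0}\frac{\delta(2r)}{\delta(r)}\le2,\qquad G(D):=\sup_{r>0}\frac{\delta(r)}{\delta(r/\sqrt D)}\le\sqrt D.$$
The kernel is *rough* if $q<2$.

Neither quantity depends on the bandwidth. The ratio $\delta(2r)/\delta(r)$ is continuous, is below 2 at every $r$, and tends to 1 at infinity. Roughness is therefore decided as $r\to0$.

#### 3.1.1 Examples

1. **Exponential power kernels.** For $e^{-\|x-x'\|^{2\theta}}$ with $0<\theta<1$ we have $q=2^\theta$ and $G(D)=D^{\theta/2}$. The Laplace kernel is the case $\theta=1/2$.

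2. **Matérn kernels.** For smoothness parameter $\theta<1$ we have $\delta(r)\sim cr^\theta$ as $r\to0$, so the kernel is rough and $G(D)$ has order $D^{\theta/2}$. For $\theta=1$ we have $\delta(r)\sim cr\sqrt{\log(1/r)}$, and for $\theta>1$ we have $\delta(r)\sim cr$. These kernels are not rough.

3. **Smooth kernels.** Gaussian and inverse multiquadric kernels have $\delta(r)\sim cr$ and are not rough.

### 3.2 BOUNDING RADEMACHER COMPLEXITY FROM BELOW

Throughout this section $K$ is a rough radial kernel, $\mathcal S$ has dimension at most $D$, and
$$\Lambda:=\frac{60\,G(D)}{4-q^2}.$$
We need three lemmas. The first extracts from $K$ a component of any prescribed range. Passing to narrow Gaussian components is a familiar device for bounding the least eigenvalue of interpolation matrices (cf. Narcowich and Ward, 1992).

For $R>0$ put $t_R:=12D/R^2$. Let $\mu_R$ be $\mu$ conditioned on $t>t_R$, and let $k_R$ be the radial kernel with measure $\mu_R$. Then
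$$0\le k_R(x,x')\le e^{-12D\|x-x'\|^2/R^2}.$$

**Lemma 3.1.** *For all $R>0$ we have $\mu(t>t_R)\ge\delta(R)^2/\Lambda^2$. Hence $k_R$ is well defined, and $\|f\|_K\le\Lambda\|f\|_{k_R}/\delta(R)$ for $f\in\mathcal H_{k_R}$.*

**Proof** Let $\epsilon:=(4-q^2)/6$ and $J_p(r):=\int(1-e^{-tr^2})^pd\mu$. For $z\in[0,1]$,
$$4(1-z)-(1-z^4)=(1-z)^2(3+2z+z^2)\le6(1-z)^2.$$
Taking $z=e^{-tr^2}$ gives $6J_2(r)\ge4J_1(r)-J_1(2r)\ge6\epsilon J_1(r)$. On the other hand, $J_2(r)\le\frac\epsilon2J_1(r)+\mu(tr^2>\epsilon/2)$. Therefore
$$\mu\big(t>\epsilon/(2r^2)\big)\ge\frac\epsilon4\delta(r)^2.$$
Choose $r=R\sqrt{\epsilon/(24D)}$. By (2), $\delta(R)\le G(D)\sqrt{24/\epsilon}\,\delta(r)$, so
$$\mu(t>t_R)\ge\frac{\epsilon^2\delta(R)^2}{96\,G(D)^2}\ge\frac{\delta(R)^2}{\Lambda^2}.$$
The norm inequality follows from (F1). □

The second lemma constructs bounded functions that fit noise at a single scale. Projecting a Gaussian vector onto a convex set whose measure is not too small is an idea from discrepancy theory (Rothvoss, 2017). Here the logarithm of that measure must be controlled by $a^2|P|$, which can be far smaller than the number of points $|P|$.

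**Lemma 3.2.** *Let $P$ be a nonempty subsample and $a,R>0$. Suppose that every ball of radius $5R$ centered in $P$ contains at most $a^{-2}$ points of $P$. Then there are functions $f_\sigma\in\mathcal H_{k_R}$, indexed by $\sigma\in\{-1,1\}^P$, with $f_{-\sigma}=-f_\sigma$, such that:*

1. *$|f_\sigma|\le22$ on $\mathcal X$, and $|f_\sigma(x)|\le20e^{-Du^2}$ whenever $u:=\operatorname{dist}(x,P)/R\ge2$;*
2. *$\mathbb E\|f_\sigma\|_{k_R}^2\le a^2|P|$;*
3. *$\mathbb E\sum_{i\in P}\sigma_if_\sigma(x_i)\ge a|P|/9$.*

**Proof** Write $k=k_R$ and $n=|P|$.

*Blocks.* We partition $P$ greedily. At step $l$, choose a remaining point $y_l$ whose ball of radius $R$ contains the most remaining points, and remove those points as a block $E_l$. The sizes $n_l:=|E_l|$ are non-increasing and satisfy $a^2n_l\le1$. The $y_l$ are more than $R$ apart. We claim that for all $l$ and all $x\in\mathcal X$,
$$\sum_{l'\ge l}\sum_{i\in E_{l'}}k(x_i,x)\le2n_l.\tag{3}$$
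The points of this sum within $R/2$ of $x$ are within $R$ of each other, so there are at most $n_l$ of them. For $p\ge0$, those at distance in $(2^{p-1}R,2^pR]$ lie in at most $(6\cdot2^p)^D$ blocks, each of size at most $n_l$. Since $\sum_{p\ge0}(6\cdot2^pe^{-3\cdot4^p})^D<1$, the claim follows.

*Two families of seminorms.* For $w\in\mathbb R^P$ put $F^l_w:=a\sum_{i\in E_l}w_ik(x_i,\cdot)$ and $F_w:=\sum_lF_w^l$. Define
$$V_l(w):=\sup_{x\in\mathcal X}\Big|\sum_{l'\ge l:\ \|y_{l'}-y_l\|\le4R}F^{l'}_w(x)\Big|,\qquad
Y_l(w):=\sup_{x:\ \|x-y_l\|\ge2R}e^{3D\|x-y_l\|^2/R^2}|F_w^l(x)|.$$

The function inside $V_l$ involves only points within $5R$ of $y_l$. Its supremum is at most its $\mathcal H_k$-norm, so $\mathbb EV_l(g)\le1$. By (3) and $k^2\le k$, the squared Lipschitz constant of $V_l$ is at most $2a^2n_l$. Thus (F3) and Chebyshev's inequality give
$$\mathbb P(V_l(g)>21)\le2a^2n_l/400.$$

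To bound $Y_l$, translate so that $y_l=0$. For $i\in E_l$,
$$\|x-x_i\|^2=\tfrac14\|x\|^2+\big(\tfrac14\|x\|^2-R^2\big)+\big(R^2-\|x_i\|^2\big)+\big\|x/\sqrt2-\sqrt2x_i\big\|^2.$$
For $\|x\|\ge2R$ and $t>t_R$ we can therefore write
$$e^{t_R\|x\|^2/4}e^{-t\|x-x_i\|^2}=b_t(x)\,b'_t(x_i)\,\big\langle\Phi_t(x/\sqrt2),\Phi_t(\sqrt2x_i)\big\rangle,$$
where $b_t,b_t'\in(0,1]$ and $\Phi_t$ is the feature map of $e^{-t\|x-x'\|^2}$. Hence
$$Y_l(w)\le\int\Big\|a\sum_{i\in E_l}w_ib_t'(x_i)\Phi_t(\sqrt2x_i)\Big\|\,d\mu_R(t).$$
It follows that $\mathbb EY_l(g)^2\le a^2n_l$, and so
$$\mathbb P(Y_l(g)>20)\le a^2n_l/400.$$

*The probability of having no peaks.* Suppose $V_l(w)\le21$ and $Y_l(w)\le20$ for all $l$, and fix $x$. If some $y_l$ is at distance less than $2R$ from $x$, take the first such $l$. The sum defining $V_l$ then includes every block whose center is that close to $x$. Consequently, for every $x$,
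$$|F_w(x)|\le21\cdot\mathbf 1[\operatorname{dist}(x,P)<2R]+20\sum_{l:\ \|x-y_l\|\ge2R}e^{-3D\|x-y_l\|^2/R^2}.$$
Put $v:=\max(2,\operatorname{dist}(x,P)/R)$. Split the last sum into dyadic shells and use $6z\le e^{z^2}$ for $z\ge2$. This bounds the sum by
$$\sum_{p\ge0}(6\cdot2^pv)^De^{-3D4^pv^2}\le\sum_{p\ge0}e^{-2D4^pv^2}\le e^{-Dv^2}.$$
Thus $F_w$ belongs to the set $\mathcal F$ of functions in $\mathcal H_k$ that satisfy the bounds in item 1. This set is closed, convex and symmetric. By (F4) and the inequality $1-z\ge e^{-2z}$ on $[0,\frac12]$,
$$\mathbb P(F_g\in\mathcal F)\ge\exp(-6a^2n/400).\tag{4}$$

*Projection.* Let $\Delta(w)$ be the $\mathcal H_k$-distance from $F_w$ to $\mathcal F$. This function is convex. It is $\sqrt2$-Lipschitz, because by (3) the Gram matrix of $k$ on $P$ has row sums at most $2n_1\le2a^{-2}$. By (F3), $\mathbb P(\Delta(g)=0)\le\exp(-(\mathbb E\Delta(g))^2/4)$. Comparing with (4) gives $\mathbb E\Delta(g)\le a\sqrt n/4$.

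Put $c:=\sqrt{2/\pi}$. Conditioning on the signs of $g$ and applying Jensen's inequality gives $\mathbb E\Delta(c\sigma)\le a\sqrt n/4$.

Let $f_\sigma$ be the nearest point of $\mathcal F$ to $cF_\sigma$. It is odd in $\sigma$ and satisfies item 1. Since $0\in\mathcal F$,
$$\|f_\sigma\|_k^2\le c\langle F_\sigma,f_\sigma\rangle_k=ca\sum_{i\in P}\sigma_if_\sigma(x_i).\tag{5}$$
In particular $\|f_\sigma\|_k\le\|F_\sigma\|_k$, which gives item 2. By (F2),
$$\mathbb E\|f_\sigma\|_k\ge c\,\mathbb E\|F_\sigma\|_k-\mathbb E\Delta(c\sigma)\ge\big(\pi^{-1/2}-\tfrac14\big)a\sqrt n.$$
Item 3 follows from (5), since $(\pi^{-1/2}-\frac14)^2/c>1/9$. □

The third lemma assigns a scale to each point and builds a clustering. It adapts the facility location radii of (Mettu and Plaxton, 2003; Bădoiu et al., 2005) to the cost $\sqrt{|\mathcal C_j|}$.

Let $N(x,s)$ be the number of sample points within implied distance $s$ of $x$. Let $\rho_n(x)$ be the implied distance from $x$ to its $n$th nearest sample point. For $\beta>0$ define
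$$s(x):=\min\Big\{1,\ \min_{1\le n\le m}\max\big(\rho_n(x),(\beta^2n)^{-1/4}\big)\Big\},\qquad s_i:=s(x_i),\qquad Q:=\sum_is_i^2.$$
The function $s(\cdot)$ is 1-Lipschitz for $d_K$, and directly from the definition
$$\beta^2s^4N(x,s)<1\ \text{ if }0<s<s(x),\qquad\beta^2s(x)^4N(x,s(x))\ge1\ \text{ if }s(x)<1.\tag{6}$$

**Lemma 3.3.** *There is a set $\mathcal Z$ of sample indices such that:*

1. *every $i$ with $s_i<1$ has a $z\in\mathcal Z$ with $s_z\le s_i$ and $d_K(x_i,x_z)\le4s_i$;*
2. *$\sum_{z\in\mathcal Z}s_z^{-2}\le4\beta^2Q$.*

*Moreover, $mU_{\mathcal S}(\beta\sqrt Q,1)\le\sqrt m+\frac{13}2\beta Q$.*

**Proof** Visit the indices with $s_i<1$ in non-decreasing order of $s_i$. Add $i$ to $\mathcal Z$ unless an earlier member of $\mathcal Z$ is within implied distance $4s_i$. This gives item 1.

The implied balls of radius $s_z$ about the points $x_z$, $z\in\mathcal Z$, are disjoint. Each $x_i$ in the ball of $z$ has $s_i\ge s_z/2$. Otherwise item 1 would supply an earlier member of $\mathcal Z$ within implied distance $3s_z$ of $x_z$. By (6), this ball contributes at least $1/(4\beta^2s_z^2)$ to $Q$, which gives item 2.

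Form clusters $\mathcal C_z$ by assigning indices as in item 1, and put all indices with $s_i=1$ into one further cluster. The cost of that cluster is at most its size, because features have unit norm. So $W(\mathcal C)\le16Q$. Also,
$$\sum_z\sqrt{|\mathcal C_z|}\le\frac12\sum_z\Big(\beta s_z^2|\mathcal C_z|+\frac1{\beta s_z^2}\Big)\le\frac52\beta Q,$$
and the further cluster adds at most $\sqrt m$. □

We can now prove the converse to Theorem 2.1.

**Theorem 3.4.** *Let $K$ be a rough radial kernel and let $\mathcal S$ have dimension at most $D$. Then for all $0<B\le A$,*
$$\widehat{\mathcal R}_{\mathcal S}(\mathcal H_{A,B})\ \ge\ \frac{U_{\mathcal S}(A/\Lambda,B)}{C_0}\ \ge\ \frac{U_{\mathcal S}(A,B)}{C_0\Lambda},$$
*where $\Lambda=60\,G(D)/(4-q^2)$ and $C_0=30000$.*

**Proof** The second inequality holds because $\Lambda\ge1$. For the first, rescale so that $B=1$. The quantity $\beta\sqrt Q$ is continuous in $\beta$. It takes every positive value, because $\min(1,1/(\beta\sqrt m))\le s_i^2\le1$. Choose $\beta$ with $\beta\sqrt Q=A/\Lambda$.

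*Scales.* For integers $j\ge0$ define
$$P_j:=\{i:2^{-j-1}<s_i\le2^{-j}\},\qquad a_j:=\beta4^{-j-1},\qquad R_j:=\delta^{-1}(2^{-j-4}).$$
By (2) and (6), a ball of radius $8R_j$ centered in $P_j$ contains at most $a_j^{-2}$ sample points. By (2) and the Lipschitz property of $s(\cdot)$, for $u\ge1$,
$$\operatorname{dist}(x,P_j)\le uR_j\quad\Longrightarrow\quad\tfrac12-\tfrac u{16}<2^js(x)\le1+\tfrac u{16}.\tag{7}$$

*Pruning.* We must prevent the tails of many coarse scales from accumulating at one point. For $z\in\mathcal Z$ and $j\ge0$ let
$$\lambda_{z,j}:=\tfrac13(2^{j+4}s_z)^{-1/D}.$$
Whenever $\lambda_{z,j}\ge1$, delete from $P_j$ all points within distance $\lambda_{z,j}R_j$ of $x_z$.

By the dimension bound, these points are covered by at most $(2^{j+4}s_z)^{-1}$ balls of radius $R_j$ centered in $P_j$. Their contribution to $Q$ is therefore at most
$$(2^{j+4}s_z)^{-1}a_j^{-2}4^{-j}=\frac{2^j}{\beta^2s_z}.$$
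Only $j$ with $2^{j+4}s_z\le1$ occur, so each $z$ removes at most $1/(8\beta^2s_z^2)$ in total. By Lemma 3.3 the surviving sets $P_j'$ carry at least half of $Q$.

Apply Lemma 3.2 to each nonempty $P_j'$, with parameters $a_j,R_j$ and signs $(\sigma_i)_{i\in P_j'}$. Call the resulting function $f_j$, and put $h_\sigma:=\sum_jf_j$.

*Boundedness.* Fix $x$. Write $u_j:=\operatorname{dist}(x,P_j')/R_j$ and $2^js(x)=2^{-p_j}$, so that consecutive $p_j$ differ by 1. By (7), at most two scales have $u_j<2$, and together they contribute at most 44 to $|h_\sigma(x)|$. The scales with $u_j\ge2$ fall into three cases.

* If $p_j\le-1$, then (7) gives $u_j\ge16(2^{|p_j|}-1)\ge16|p_j|$.
* At most $4D+7$ scales have $-1<p_j<4D+5$.
* Suppose $p_j\ge4D+5$, so that $s(x)\le2^{-j-9}$. By (6), some $x_i$ is within implied distance $s(x)$ of $x$, and then $s_i\le2s(x)<1$. Lemma 3.3 gives $z\in\mathcal Z$ with $s_z\le2s(x)$ and $d_K(x,x_z)\le9s(x)\le\delta(R_j)$. Thus $\|x-x_z\|\le R_j$. Put $n:=\lfloor(p_j-5)/D\rfloor\ge4$. The pruning ensures that $u_j\ge\lambda_{z,j}-1\ge2^n/3-1\ge n$. Each value of $n$ arises from at most $2D$ scales.

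Since $D\ge1$, we obtain
$$\sum_{j:\,u_j\ge2}e^{-Du_j^2}\le\sum_{n\ge1}e^{-256n^2}+(4D+7)e^{-4D}+2D\sum_{n\ge4}e^{-Dn^2}\le\frac14.$$
Hence $|h_\sigma|\le50$ everywhere.

*Norm and correlation.* The $f_j$ have mean zero and depend on disjoint sets of signs. By Lemmas 3.1 and 3.2,
$$\mathbb E\|h_\sigma\|_K^2\le\Lambda^2\sum_j4^{j+4}a_j^2|P_j'|\le64\Lambda^2\beta^2Q=64A^2$$
and
$$\mathbb E\sum_i\sigma_ih_\sigma(x_i)\ge\frac19\sum_ja_j|P_j'|\ge\frac{\beta Q}{72}.$$

Let $M(\sigma):=\sup_{h\in\mathcal H_{A,1}}\sum_i\sigma_ih(x_i)$, which is a seminorm. The function $h_\sigma/(50+\|h_\sigma\|_K/A)$ lies in $\mathcal H_{A,1}$. By Cauchy–Schwarz and (F2),
$$\frac{\beta Q}{72}\le\mathbb E\big[M\cdot(50+\|h_\sigma\|_K/A)\big]\le(50+8\sqrt2)\,\mathbb EM\le62\,\mathbb EM.$$
Also $\sqrt m\le\sqrt2\,\mathbb EM$ by (1). Lemma 3.3 now gives $mU_{\mathcal S}(A/\Lambda,1)\le30000\,\mathbb EM$. □

The theorem also limits uniform bounds on the generalization gap. Take $B=1$, the hinge loss, and uniformly random labels. Then $\widehat{\mathcal R}_{\mathcal S}(\mathcal H_{A,1})$ is exactly the expected supremum of true minus empirical risk, given the inputs.

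## 4 APPLICATION TO THE SHARPNESS OF THE CLUSTER BOUND

We measure the worst-case loss of the cluster bound by
$$\Gamma_K(m,d):=\sup\frac{U_{\mathcal S}(A,B)}{\widehat{\mathcal R}_{\mathcal S}(\mathcal H_{A,B})},$$
where the supremum is over all samples of $m$ points in $\mathbb R^d$ and all $0<B\le A$.

### 4.1 ANALYSIS FOR PROTOTYPICAL SAMPLES

Our examples have no good clustering but still support only a small class. We record a criterion for the first property, followed by two sources of the second.

**Lemma 4.1.** *Let $K$ be any kernel. Suppose that each sample point has at most $\nu$ sample points, itself included, at implied distance less than $\eta$. If $A\eta\ge B\sqrt{m/\nu}$, then $U_{\mathcal S}(A,B)\ge B/(2\sqrt\nu)$.*

**Proof** A cluster of size greater than $2\nu$ contributes at least $|\mathcal C_j|\eta^2/4$ to $W$. If such clusters hold $m'$ points, then $A\sqrt W\ge B\sqrt{mm'}/(2\sqrt\nu)\ge Bm'/(2\sqrt\nu)$. Every other cluster has $\sqrt{|\mathcal C_j|}\ge|\mathcal C_j|/\sqrt{2\nu}$. □

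**Nearly Affine Classes**

Fix numbers $\theta_i\in[0,1]$. Suppose that for each $h\in\mathcal H$ there are $b,b'\in[-B,B]$ with $|h(x_i)-(1-\theta_i)b-\theta_ib'|\le B/m$ for all $i$. Then
$$\widehat{\mathcal R}_{\mathcal S}(\mathcal H)\le\frac Bm\Big(\mathbb E\Big|\sum_i(1-\theta_i)\sigma_i\Big|+\mathbb E\Big|\sum_i\theta_i\sigma_i\Big|+1\Big)\le\frac{3B}{\sqrt m}.\tag{8}$$
We will combine this with an elementary fact: a sequence of length $N$ whose second differences have absolute value at most $\tau$ is within $N^2\tau$ of the linear interpolant of its endpoints.

**Subsets Of The Cube**

The next lemma combines the spectral upper bound of (Mendelson, 2003) with a Fourier concentration argument of the kind used in (Klivans et al., 2004).

**Lemma 4.2.** *Let $K$ be radial and let $\mathcal S$ lie in a cube $\{\pm r/\sqrt n\}^n\subset\mathbb R^n\subseteq\mathbb R^d$. For every real $0<\ell\le n$,*
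$$\sqrt m\,\widehat{\mathcal R}_{\mathcal S}(\mathcal H_{A,B})\le B(en/\ell)^{\ell/2}+A\,\delta\big(r\sqrt{2/\ell}\big).$$

**Proof** For $I\subseteq\{1,\dots,n\}$ let $\chi_I(x)$ be the product of the signs of the coordinates of $x$ in $I$. On the cube,
$$e^{-t\|x-x'\|^2}=\mathbb E_I\,\chi_I(x)\chi_I(x'),$$
where $I$ contains each coordinate independently with probability $(1-e^{-4tr^2/n})/2\le2tr^2/n$. By Markov's inequality,
$$\mathbb P(|I|>\ell)\le\min(1,2tr^2/\ell)\le2(1-e^{-2tr^2/\ell}).$$
Integrate over $t$ and separate the terms with $|I|\le\ell$ from the rest. This writes the Gram matrix as a sum $\mathbf K'+\mathbf K''$ of positive semidefinite matrices, with
$$\operatorname{rank}\mathbf K'\le(en/\ell)^\ell,\qquad\operatorname{tr}\mathbf K''\le m\,\delta\big(r\sqrt{2/\ell}\big)^2.$$
Let $\Pi$ be the orthogonal projection onto the range of $\mathbf K'$. For $h\in\mathcal H_{A,B}$,
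$$\sum_i\sigma_ih(x_i)\le B\sqrt m\,\|\Pi\sigma\|+A\sqrt{(\sigma-\Pi\sigma)^\top\mathbf K''(\sigma-\Pi\sigma)}.$$
Take expectations and apply Jensen's inequality. □

### 4.2 A DICHOTOMY FOR RADIAL KERNELS

**Theorem 4.3.** *Let $K$ be a radial kernel, $m\ge2$, $d\ge1$ and $D:=\min(d,\lfloor\log_2m\rfloor)$. If $K$ is rough, then*
$$\frac{G(D)}{38}\le\Gamma_K(m,d)\le\frac{60\,C_0}{4-q^2}\,G(D).$$
*If $K$ is not rough, then*
$$\frac{\sqrt m}6\le\Gamma_K(m,d)\le\sqrt{2m}.$$

**Proof** The upper bounds are Theorem 3.4 and (1).

For the first lower bound we may assume $D\ge12$, since $\Gamma_K\ge1$ and $G(D)\le\sqrt D$. Fix $r>0$. Distribute the sample over $\{\pm r/\sqrt D\}^D$ with at most $2m/2^D$ points on each vertex. Two vertices at distance less than $r$ differ in fewer than $D/4$ coordinates. By Hoeffding's inequality, Lemma 4.1 applies with
$$\eta=\delta(r),\qquad\nu=2me^{-D/8},\qquad A=B\sqrt{m/\nu}\,/\,\delta(r)\ge B.$$
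So $U_{\mathcal S}\ge B/(2\sqrt\nu)$.

Now apply Lemma 4.2 with $\ell=D/100$, noting that $(100e)^{D/100}\le e^{D/16}$. We obtain
$$\frac{\sqrt\nu}B\,\widehat{\mathcal R}_{\mathcal S}(\mathcal H_{A,B})\le\sqrt2e^{-D/32}+\frac{\delta(15r/\sqrt D)}{\delta(r)}\le19\,\frac{\delta(r/\sqrt D)}{\delta(r)}.$$
The last step uses (2) and $\sqrt2e^{-D/32}\le4/\sqrt D$. Taking the supremum over $r$ gives $\Gamma_K\ge G(D)/38$.

Suppose next that $q=2$. Let $x_i=ir\,e_1$ and $A=B\sqrt m/\delta(r)\ge B$. Lemma 4.1 with $\nu=1$ gives $U_{\mathcal S}\ge B/2$. By the parallelogram law,
$$\|\Phi(x_{i-1})-2\Phi(x_i)+\Phi(x_{i+1})\|_K^2=4\delta(r)^2-\delta(2r)^2.$$
The second differences of every $h\in\mathcal H_{A,B}$ along the sample are therefore bounded in absolute value by
$$B\sqrt{m\big(4-\delta(2r)^2/\delta(r)^2\big)}.\tag{9}$$
Since $q=2$, we can choose $r$ to make this at most $B/m^3$. Then (8) applies, and the ratio is at least $\sqrt m/6$. □

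In any fixed dimension, then, the cluster bound is accurate to a constant factor on all samples if and only if the kernel is rough. For the Laplace kernel,
$$\Gamma_K(m,d)=\Theta\big(\min(d,\log m)^{1/4}\big).$$
No radial kernel admits a constant independent of both $m$ and $d$, because $G(D)\ge\delta(1)/\delta(1/\sqrt D)\to\infty$.

One might hope to remove the factor $G$ by a cleverer use of the implied metric. The next result shows that, in unrestricted dimension, this is impossible for any estimate that knows the pairwise distances only to a fixed relative accuracy.

**Theorem 4.4.** *Let $K$ be a rough radial kernel, $m\ge3$ and $0<\varepsilon\le1/2$. For all sufficiently large $d$ there are parameters $0<B\le A$ and samples $\mathcal S,\mathcal S'$ of size $m$ in $\mathbb R^d$ such that*
$$1-\varepsilon\le\frac{d_K^2(x_i,x_j)}{d_K^2(x_i',x_j')}\le1+\varepsilon\quad(i\ne j),\qquad
\frac{\widehat{\mathcal R}_{\mathcal S'}(\mathcal H_{A,B})}{\widehat{\mathcal R}_{\mathcal S}(\mathcal H_{A,B})}\ge c_\varepsilon(4-q^2)\,G(\log m),$$
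*where $c_\varepsilon>0$ depends only on $\varepsilon$.*

**Proof** Write $G=G(\log m)$. Choose $r$ with $\delta(r)/\delta(r/\sqrt{\log m})\ge G/2$, and let $A=B\sqrt m/\delta(r)$. Put $x_i'=re_i$.

Let $n=\lceil4\varepsilon^{-2}\log m\rceil$. By Hoeffding's inequality and a union bound, there are $x_1,\dots,x_m\in\{\pm r/\sqrt n\}^n$ with $|\langle x_i,x_j\rangle|\le\varepsilon r^2$ for $i\ne j$. The claim about distances follows from (2) and the monotonicity of $\delta$.

Take $\ell=c\log m$, where $c\in(0,1)$ depends only on $\varepsilon$ and is small enough that $(en/\ell)^\ell\le\sqrt m$. Since $G\le\sqrt{\log m}\le m^{1/4}$, Lemma 4.2 gives
$$\widehat{\mathcal R}_{\mathcal S}(\mathcal H_{A,B})\le\big(1+2\sqrt{2/c}\big)B/G.$$

For $\mathcal S'$ consider
$$k(x,x'):=\int e^{-t\|x\|^2-t\|x'\|^2}\sum_{p\ge2}\frac{(2t\langle x,x'\rangle)^p}{p!}\,d\mu(t).$$
Both $k$ and $K-k$ are kernels, and $k(x_i',x_j')=0$ for $i\ne j$. Put $u=\sqrt t\|x\|$ and $v=\sqrt t\,r$. For $p\ge2$ we have $\sum_i|\langle x,x_i'\rangle|^p\le(r\|x\|)^p$, so
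$$\sum_i|k(x,x_i')|\le\int e^{-(u-v)^2}\min(1,2u^2v^2)\,d\mu\le\int4\min(1,v^2)\,d\mu\le4\delta(r)^2.$$
Here we used $u^2e^{-(u-v)^2}\le2$ for $v\le1$. By the proof of Lemma 3.1,
$$k(x_i',x_i')=\int\big(1-(1+2v^2)e^{-2v^2}\big)d\mu\ge J_2(r)\ge\frac{4-q^2}{12}\,\delta(r)^2.$$
The function $h_\sigma:=B\sum_i\sigma_ik(x_i',\cdot)/(4\delta(r)^2)$ is thus bounded by $B$, and has $\|h_\sigma\|_K\le A$ by (F1). It satisfies $\sigma_ih_\sigma(x_i')\ge B(4-q^2)/48$ for every $i$. Hence $\widehat{\mathcal R}_{\mathcal S'}(\mathcal H_{A,B})\ge B(4-q^2)/48$. □

#### 4.2.1 Comparison

Without the constraint $|h|\le B$, the complexity of a kernel ball is determined by the trace of the Gram matrix, by (Bartlett and Mendelson, 2002) and (F2). For a radial kernel the trace does not depend on the data.

Under a mean-square constraint, two-sided spectral bounds are given in (Mendelson, 2003). Spectral lower bounds do not carry over to the smaller class $\mathcal H_{A,B}$. On the sample described after Theorem 2.1, with $A$ large, the class with empirical mean square at most $B^2$ has complexity at least $Bm^{-1/4}$, while $\mathcal H_{A,B}$ has complexity at most $2Bm^{-1/2}$.

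The closest geometric lower bounds that we know also concern linear quantities. The least eigenvalue of a radial interpolation matrix is bounded in terms of minimal separation in (Ball, 1992; Narcowich and Ward, 1992). In (Takhanov, 2026, Theorem 2), Kolmogorov widths and covering radii in the implied metric are shown to have the same decay exponent, for Laplace-type kernels and rough Matérn kernels on regular domains. Theorem 3.4 treats the uniformly bounded class, holds on every finite sample however uneven its density, and has the optimal dependence on dimension.

That smooth radial kernels give much smaller classes than generic bounds suggest is a theme of (Belkin, 2018). For the cluster bound, Theorem 4.3 locates the exact boundary of this effect and shows that there is no intermediate regime.

## 5 APPLICATION TO SEMI-SUPERVISED LEARNING

Let $\mathcal I$ be a finite set of instances, and let $\mathbf L$ be the Laplacian of a graph on $\mathcal I$. Following (Sindhwani et al., 2005), the semi-supervised analysis of (Lever, 2010) uses the deformed kernel $\widetilde K$ with norm
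$$\|h\|_{\widetilde K}^2:=\|h\|_K^2+\gamma\,h_{\mathcal I}^\top\mathbf Lh_{\mathcal I},$$
where $h_{\mathcal I}$ is the vector of values of $h$ on $\mathcal I$. Two-sided trace bounds for the full ball of this norm appear in (Mey et al., 2019).

We use a tilde for classes and costs defined by $\widetilde K$. Let $\mathcal S$ consist of $m$ points drawn uniformly without replacement from $\mathcal I$, and put $\mathcal R_m^{\rm trs}:=\mathbb E_{\mathcal S}\widehat{\mathcal R}_{\mathcal S}$. For a clustering $\mathcal C$ of $\mathcal I$, the transductive term in (Lever, 2010, Theorem 5.1) is bounded as
$$\mathcal R_m^{\rm trs}(\widetilde{\mathcal H}_{A,B})\le B\,\mathbb E\sqrt{\frac{|\mathcal C_{\mathcal S}|}m}+A\sqrt{\frac{\widetilde W(\mathcal C)}{m|\mathcal I|}},\tag{10}$$
where $\mathcal C_{\mathcal S}$ is the set of clusters that meet $\mathcal S$. Restricting $\mathcal C$ to $\mathcal S$ and applying Jensen's inequality shows that the right side is at least $\mathbb E\,\widetilde U_{\mathcal S}(A,B)$. We show that roughness of the original kernel does not make this bound accurate.

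**Theorem 5.1.** *Let $K$ be any radial kernel on $\mathbb R^5$, $m\ge2$ and $B>0$. There are a finite set $\mathcal I$ and parameters $\gamma>0$ and $A\ge B$ such that, with the unweighted 4-nearest-neighbour graph on $\mathcal I$,*
$$\mathcal R_m^{\rm trs}(\widetilde{\mathcal H}_{A,B})\le\frac{3B}{\sqrt m}\qquad\text{and}\qquad\mathbb E\,\widetilde U_{\mathcal S}(A,B)\ge\frac B4.$$
*In particular, (10) is loose by a factor of at least $\sqrt m/12$ for every clustering.*

**Proof** Let $\mathbb T\subset\mathbb R^4$ be the product of two unit circles, with its uniform probability measure. For $z\in\mathbb R$ put $\Psi(z):=\int_{\mathbb T}\Phi(y,z)\,dy\in\mathcal H_K$. By symmetry, for every $y'\in\mathbb T$,
$$\Psi(z)(y',z')=\langle\Psi(z),\Psi(z')\rangle_K=\int e^{-t(z-z')^2}\omega(t)\,d\mu(t),$$
where
$$\omega(t):=\Big(\frac1{2\pi}\int_{-\pi}^\pi e^{-2t(1-\cos\vartheta)}d\vartheta\Big)^2.$$
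Since $2(1-\cos\vartheta)\ge4\vartheta^2/\pi^2$, we have $0<\omega(t)\le\min(1,1/t)$.

Thus $\|\Psi(z)-\Psi(z')\|_K=\bar\delta(|z-z'|)$ for an increasing function $\bar\delta\le\sqrt2$. By dominated convergence,
$$\lim_{r\to0}\frac{\bar\delta(r)^2}{r^2}=2\int t\,\omega(t)\,d\mu(t)\in(0,\infty).$$
So $\bar\delta(2r)/\bar\delta(r)\to2$: averaging over the torus has removed any roughness.

Let $\mathcal I$ consist of a regular $M\times M$ grid on each of the $m^2$ tori $\mathbb T\times\{lr\}$, $1\le l\le m^2$. Put $A:=B\sqrt m/\bar\delta(r)$. For $h\in\widetilde{\mathcal H}_{A,B}$ let $\bar h_l:=\langle h,\Psi(lr)\rangle_K\in[-B,B]$ be its mean on the $l$th torus. We choose the parameters in the following order, uniformly over $h$.

1. The second differences of $(\bar h_l)$ obey (9) with $\bar\delta$ in place of $\delta$. Choose $r$ so small that this sequence is within $B/(3m)$ of the linear interpolant of its endpoints.
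2. We have $|h(x)-h(x')|\le A\,\delta(\|x-x'\|)$. Choose $M$ so large that each grid average of $h$ is within $B/(3m)$ of $\bar h_l$, and that the four nearest neighbours of each point are its neighbours in its own grid. The components of the graph are then the grids.
3. We have $h_{\mathcal I}^\top\mathbf Lh_{\mathcal I}\le A^2/\gamma$. Choose $\gamma$ so large that $h$ varies by at most $B/(3m)$ on each grid.

Now (8) applies to every sample from $\mathcal I$, which proves the first inequality.

The function $\Psi(lr)-\Psi(l'r)$ is constant on each torus, so it incurs no graph penalty. Using it as a test function shows that points on different tori are at $\widetilde K$-distance at least $\bar\delta(r)$. With probability at least $1-\binom m2/m^2\ge\frac12$, the sample meets $m$ different tori. On this event Lemma 4.1 with $\nu=1$ gives $\widetilde U_{\mathcal S}(A,B)\ge B/2$, which proves the second inequality. □
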